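\documentclass[10pt]{article}
\usepackage[left=3.5cm, right=3.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\roman*),font=\itshape}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{ZO-ACE: Zeroth-order Accelerated Multi-Agent Optimization\\ of Smooth Strongly Convex Costs with Unknown Coordinate Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a network of agents that minimize the mean of their local costs in $d$ variables using exact function values. The mean is smooth and strongly convex, with condition number at most $\kappa$ after an unknown rescaling of the coordinates. Scaling by the finite-difference diagonal of the Hessian can square this number, so that even with acceleration it gives a query bound of order $d\kappa$. We show that this loss is avoidable. We propose a randomized algorithm, ZO-ACE, which is given $\kappa$ but nothing about the scaling, and which reduces the error from any initial value $E_0$ to $\varepsilon$ with $O(d\sqrt{\kappa}\,(\log(E_0/\varepsilon)+\log^{5/2}\kappa))$ expected evaluations per agent. Up to the additive logarithmic term, this is the rate of Nesterov's method supplied with the scaling. For $\kappa\le d^2$ and accuracy of order $1/\kappa$, it matches a known lower bound up to logarithmic factors. The agents share random numbers and average scalars exactly over the network, in a number of rounds that is bounded independently of $d$. The main tool is a search, based on function values, for the coordinates whose curvature has been underestimated.
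\end{abstract}

\section{Introduction}

When a cost is computed by a simulator or measured in an experiment, its derivatives are often out of reach, and an optimization method is judged by the number of evaluations it requests. Zeroth-order (ZO) methods usually spend these evaluations on finite-difference estimates of the gradient, along the coordinate axes \cite{kw} or along random directions \cite{ns}. Both approaches have multi-agent versions \cite{tang}.

Function values also carry curvature information. Maritan and Schenato \cite{jade} observed that one point added to the central-difference stencil yields the diagonal of the Hessian, and built on this the distributed Jacobi method ZO-JADE. Their experiments favor it over methods that estimate only gradients, while their analysis concerns semi-global stability and gives no explicit rate. This leaves open how many evaluations diagonal curvature can save.

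There is a natural benchmark. Let $\kappa$ be the condition number of the cost after the best rescaling of the coordinates. If that rescaling were known, Nesterov's method with finite differences would need $O(d\sqrt\kappa)$ evaluations for each halving of the error. In dimension $d\ge\sqrt\kappa$, the order $d\sqrt\kappa$ cannot be improved \cite{dorn}.

Several works address the case of an unknown scaling. The Jacobi scaling has condition number at most $\kappa^2$, and this is tight, as shown for matrices in \cite{jambulapati}. The upper bound extends to non-quadratic costs, so Jacobi scaling followed by acceleration needs $O(d\kappa)$ evaluations per halving. With a gradient oracle, multidimensional backtracking takes $O(\sqrt d\,\kappa)$ accepted steps per halving \cite{kunstner}, and online scaling takes $O(\kappa)$ asymptotically \cite{gao}. The same function class is also considered in \cite{longtails}. Accelerated coordinate descent \cite{nesterov12,leesidford} attains $O(d\sqrt\kappa)$, but it must be given the largest curvature of each coordinate. For a quadratic, one stencil provides these numbers. For a general cost, the stencil may underestimate each of them by a different factor between $1$ and $\kappa$, and the coordinate method of \cite{nesterov12} that learns them by backtracking is not accelerated. Finally, localization methods avoid a polynomial dependence on $\kappa$, but use about $d^2$ evaluations \cite{protasov}. To our knowledge, $O(d\kappa)$ per halving is the best earlier bound that is linear in $d$.

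In this work we reach the benchmark without knowing the scaling. We assume exact evaluations, common random numbers, exact averaging over the network, and a known bound $\kappa$. Our algorithm, ZO-ACE (Acceleration with Curvature Exploration), reduces the error of a smooth strongly convex cost from $E_0$ to $\varepsilon$ with
\[
O\Big(d\sqrt\kappa\,\big(\log(E_0/\varepsilon)+\log^{5/2}\kappa\big)\Big)
\]
expected evaluations per agent. The guarantee is global, requires no continuity of the Hessian, and has no start-up term of order $d^2$. The number of averaging rounds is at most of order $\kappa^{3/2}$ times the same logarithmic factor, whatever the dimension. A sequential variant needs smoothness only along the axes, and matches accelerated coordinate descent up to a factor $\log(2d)$ without being given the coordinate constants.

Several ingredients are borrowed. We couple a descent step and a dual step as in \cite{coupling}, and use dual averaging \cite{dualavg} with a growing diagonal metric as in \cite{adagrad}. Signs of random differences estimate the normalized gradient in \cite{dueling}. Our coordinate sampler combines $\ell_2$-sampling from linear measurements \cite{lpsampling} with bisection \cite{cbs}. A separate, greedy choice of the descent coordinate appears in \cite{greedy}, and our update of the target decrease follows probabilistic direct search \cite{gratton}. It is also known that the trace of the Hessian governs the quality of random directions \cite{yue}. The new step is to turn a poor random direction into certificates that \emph{individual} coordinates have been underestimated, at a cost of about $\sqrt\kappa$ evaluations each, and to correct them without restarting the acceleration.

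\textit{Notation}: The canonical vectors are $e_1,\dots,e_d$, the Euclidean norm is $\|\cdot\|$, and $\|x\|_A^2=x^TAx$. We write $a_+=\max\{a,0\}$ and $\preceq$ for the semidefinite order. All constants hidden by $O(\cdot)$ are absolute.

\section{Problem Formulation}

Each of $n$ agents can evaluate exactly its own cost $f_i:\R^d\to\R$, and the common goal is to solve
\begin{equation}
f^\star=f(x^\star)=\min_{x\in\R^d}\Big\{f(x)\coloneqq\frac1n\sum_{i=1}^nf_i(x)\Big\}.
\label{eq:problem}
\end{equation}
As in \cite{jade}, our hypotheses concern only the global cost.

\begin{assumption}[Diagonal conditioning]\label{as:f}
The cost $f$ is continuously differentiable. There are a known $\kappa\ge2$ and an unknown matrix $D=\diag(D_1,\dots,D_d)\succ0$ such that
\begin{equation}
\frac1{2\kappa}\|p\|_D^2\le f(x+p)-f(x)-\nabla f(x)^Tp\le\frac12\|p\|_D^2\qquad\forall x,p\in\R^d.
\label{eq:class}
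\end{equation}
\end{assumption}

If $mI\preceq\nabla^2f\preceq LI$ everywhere, one may take $D=LI$ and $\kappa=\max\{2,L/m\}$. The best $D$ can give a much smaller $\kappa$, and that value does not depend on the units of the variables. In the \emph{coordinate version} of Assumption~\ref{as:f}, the upper bound in \eqref{eq:class} is required only when $p$ is a multiple of a canonical vector. Throughout we set $\ell=\lceil\log_2\kappa\rceil$.

\begin{assumption}[Communication network]\label{as:net}
The agents exchange real numbers along the edges of a fixed, undirected and connected graph, in which a spanning tree has been chosen. They share a starting point $x_0$ and a source of random numbers.
\end{assumption}

All agents run the same algorithm and hold the same iterates. A \emph{query} computes one value of $f$: every agent evaluates its cost once, and the results are summed up the tree and sent back. This transmits one scalar in each direction of each tree edge. A \emph{round} averages a batch of queries chosen in advance. On a breadth-first tree, it takes a number of neighbor exchanges at most twice the diameter of the graph. A round is therefore a stronger operation than the single mixing step used in \cite{jade}.

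\section{Zeroth-order Oracles}

For a function $F$ and radii $\mu,r>0$, we use the central differences
\begin{equation}
\begin{aligned}
\hat\partial_sF(p)&\coloneqq\frac{F(p+\mu s)-F(p-\mu s)}{2\mu},\\
\hat\partial^2_jF(p,r)&\coloneqq\frac{F(p+re_j)-2F(p)+F(p-re_j)}{r^2}.
\end{aligned}
\label{eq:diff}
\end{equation}
The radius $\mu$ will be small. The radius $r$ will be comparable with the coordinates of a step, so that $\hat\partial_j^2$ measures the curvature which that step meets.

The algorithm keeps weights $W=\diag(w_1,\dots,w_d)$ satisfying
\begin{equation}
D/\kappa\preceq W\preceq D.
\label{eq:inv}
\end{equation}
Around a point $y$, it works with the scaled cost, whose gradient and remainder we denote by $\gamma$ and $\phi$:
\begin{equation}
F(p)=f(y+W^{-1/2}p),\qquad\gamma=\nabla F(0),\qquad\phi(p)=F(p)-F(0)-\gamma^Tp.
\label{eq:scaled}
\end{equation}

\begin{lemma}\label{lem:basic}
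Under the coordinate version of Assumption~\ref{as:f},
\begin{equation}
D_j/\kappa\le\hat\partial_j^2f(x,r)\le D_j\qquad\forall x,\ r>0,\ j.
\label{eq:second}
\end{equation}
If \eqref{eq:inv} holds, then $F$ is $1/\kappa$-strongly convex and
\begin{equation}
|\hat\partial_sF(p)-\nabla F(p)^Ts|\le d\kappa\mu\|s\|^2/4.
\label{eq:fderror}
\end{equation}
If moreover Assumption~\ref{as:f} holds in full, then $\|\nabla\phi\|^2\le2\kappa\phi$, and $\sqrt\phi$ is Lipschitz with constant $\sqrt{\kappa/2}$.
\end{lemma}

From first differences we build two randomized oracles. The first returns a direction. Given an integer $b\le d$ and independent standard Gaussian vectors $s_1,\dots,s_b$, let
\begin{equation}
v=\frac1{\sqrt b}\sum_{k=1}^b\sign(\gamma^Ts_k)\,s_k.
\label{eq:dir}
\end{equation}

\begin{lemma}\label{lem:dir}
If $\gamma\ne0$, then $v=\zeta\gamma/\|\gamma\|+v_\perp$, where $v_\perp$ is standard Gaussian on $\gamma^\perp$ and independent of the scalar $\zeta$. Moreover,
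\[
\Ex v=\sqrt{\frac{2b}{\pi}}\frac{\gamma}{\|\gamma\|},\qquad\Ex\zeta^2\le b,\qquad\Ex\|v\|^2\le2d,\qquad\Prob\Big(\zeta\ge\frac{\sqrt b}{10}\Big)\ge\frac12.
\]
\end{lemma}

The second oracle, which we call a \emph{tournament}, selects an index from a set $B$ using linear measurements of a vector $\omega$. Split $B$ by a fixed rule into two parts whose sizes differ by at most one. For each part, draw two independent standard Gaussian vectors $s,s'$ supported on it, and give it the score $((\omega^Ts)^2+(\omega^Ts')^2)^{1/2}$. Keep the part with the larger score, and repeat until one index remains.

\begin{lemma}\label{lem:tour}
Let $\omega_B\neq0$ be the restriction of $\omega$ to $B$. Each set $S$ in the splitting tree is reached with probability $\|\omega_S\|^2/\|\omega_B\|^2$. In particular, the index $j$ wins with probability $\omega_j^2/\|\omega_B\|^2$.
\end{lemma}

The proofs of these lemmas are in Appendix~\ref{app:oracles}. In our use, $\omega$ is a gradient of $F$ or the difference of two gradients. The algorithm computes every inner product in both oracles through \eqref{eq:diff}, with at most four queries, and breaks ties arbitrarily.

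\begin{remark}
A tournament on $B$ costs $O(\log|B|)$ queries, whereas reading the entries of $\omega_B$ one by one costs order $|B|$.
\end{remark}

\section{Proposed algorithm}

The inputs of ZO-ACE are $x_0$, $\kappa$ and the accuracy $\varepsilon>0$. Its parameters are
\begin{equation}
b=\lceil d/\kappa\rceil,\qquad T=\lceil d\sqrt\kappa/b\rceil,\qquad N=(200K)^2\,T,\qquad K=10^5.
\label{eq:param}
\end{equation}
It proceeds in phases, each of which tries to lower the cost by $\Delta/2$ within $N$ iterations. During an iteration, $F$ is defined by \eqref{eq:scaled} with the weights held at the start of that iteration. All random draws are independent.

\renewcommand{\thealgorithm}{}
\begin{algorithm}[ht]
\caption{ZO-ACE}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $x\gets x_0$, \ $\Delta\gets\varepsilon$, \ $w_j\gets\hat\partial_j^2f(x_0,1)$ for all $j$
\Loop\Comment{one phase}
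\State $\bar x\gets x$, \ $q\gets0$, \ $\lambda\gets\sqrt{\kappa\Delta/(dN)}$, \ $\mu\gets\sqrt\Delta\,(2d\kappa N)^{-12}$
\For{$t=1,\dots,N$, as long as $f(x)>f(\bar x)-\Delta/2$}
\State $z\gets\bar x-W^{-1}q$, \ $y\gets(Tx+z)/(T+1)$
\If{$f(y)\le f(x)-\Delta/(8T)$}
\State $x\gets y$
\Else\Comment{regular iteration}
\State $\delta\gets\Delta/T+(f(y)-f(x))_+$, \ $\sigma\gets\sqrt{\delta/d}$
\State compute $v$ from \eqref{eq:dir} and set $q\gets q+\lambda W^{1/2}v$
\State replace $x$ by the trial point $y-\sigma W^{-1/2}v$ if this lowers $f(x)$\label{line:trial}
\State with probability $1/\ell$, run the exploration step\label{line:explore}
\EndIf
\EndFor
\If{$f(x)\le f(\bar x)-\Delta/2$}
\State $\Delta\gets2\Delta$\Comment{the phase succeeds}
\Else
\State $\Delta\gets\max\{\varepsilon,\Delta/2\}$\Comment{the phase fails}
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The \emph{exploration step} is as follows.
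\begin{enumerate}
\item Draw a standard Gaussian vector $Z$. Let $X=\sigma Z$ and $\omega=\nabla F(X)-\nabla F(0)$.
\item Partition the indices uniformly at random into $b$ blocks whose sizes differ by at most one. In each block, select one index uniformly and one by a tournament on $\omega$.
\item Call an index $j$ \emph{stiff} if
\begin{equation}
\hat\partial_j^2F\big(X-X_je_j,\,2|X_j|\big)\ge2.
\label{eq:stiff}
\end{equation}
Test the selected indices, and double once the weight of each stiff one.
\end{enumerate}

We also consider a \emph{coordinate variant}. It uses $b=1$, with $T$ and $N$ defined from $b$ by \eqref{eq:param}, and replaces lines \ref{line:trial} and \ref{line:explore} by the following step. Select $j$ by a tournament on $\gamma$ over all $d$ indices. Evaluate the two trial points $y\pm\sqrt{\delta/w_j}\,e_j$, and let $x$ be the best among these and the current point. Double $w_j$ if $\hat\partial_j^2F(0,\sqrt\delta)\ge2$.

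In both versions, the initial weights satisfy \eqref{eq:inv} by \eqref{eq:second}. A second difference of $F$ along $e_j$ is a second difference of $f$ divided by $w_j$, so a doubling occurs only if $2w_j\le D_j$. Hence \eqref{eq:inv} always holds, and
\begin{equation}
\text{the whole run contains at most $d\ell$ doublings.}
\label{eq:budget}
\end{equation}

We now explain the design informally. The point $x$ descends, while $z$ moves towards the solution. If the weights are adequate near $y$, a large gradient makes the trial step succeed, and a small gradient makes the step of $z$ effective. This is the usual source of acceleration.

If some weights are too small, the gradient can be large and the trial step can still fail. Since $v$ depends only on signs, such an iteration is wasted but does not throw $z$ off course. Since we store $q$ rather than $z$, a weight can also be increased at any time without increasing the Lyapunov function.

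What remains is to find the responsible coordinates quickly. They may be only a fraction $1/\kappa$ of the total, so uniform testing alone leads back to a bound of order $d\kappa$. However, if they are few, they must carry a large part of $\|\omega\|^2$. Roughly, when uniform selection finds one with probability $\alpha$, a tournament finds one with probability at least $1/(\kappa\alpha)$. One of these two numbers is at least $1/\sqrt\kappa$, which together with \eqref{eq:budget} gives the order $d\sqrt\kappa$.

\section{Convergence analysis}

The analysis rests on a statement about a single phase: if the target is realistic, the phase is likely to succeed unless it corrects many weights. Its proof is in Appendix~\ref{app:phase}.

\begin{theorem}[Progress of a phase]\label{thm:phase}
Consider ZO-ACE under Assumption~\ref{as:f} and let $\Lambda=\ell^{5/2}$, or the coordinate variant under the coordinate version of Assumption~\ref{as:f} and let $\Lambda=8$. Suppose that a phase starts with $\Delta\le f(\bar x)-f^\star$, and let $J$ be its number of doublings. Conditionally on the history before the phase,
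\[
\Prob(\text{the phase fails})\le\frac14+\frac{\Lambda}{d\ell}\,\Ex J.
\]
\end{theorem}

We can now state the main result. Note that $f(x)$ never increases, so an accuracy once reached is kept.

\begin{theorem}[Complexity of ZO-ACE]\label{thm:main}
Let Assumption~\ref{as:net} hold, let $x_0\in\R^d$, and let $0<\varepsilon<E_0\coloneqq f(x_0)-f^\star$.
\begin{enumerate}
\item Under Assumption~\ref{as:f}, ZO-ACE reaches $f(x)-f^\star\le\varepsilon$ almost surely. With $\mathcal L=\log(E_0/\varepsilon)+\log^{5/2}\kappa$, it does so in expectation within
\[
O\big(d\sqrt\kappa\,\mathcal L\big)\ \text{evaluations per agent}\qquad\text{and}\qquad O\big(\min\{d,\kappa\}\sqrt\kappa\,\mathcal L\big)\ \text{rounds}.
\]
\item Under the coordinate version of Assumption~\ref{as:f}, the coordinate variant reaches the same accuracy within $O\big(d\sqrt\kappa\,\log(2d)\log(2E_0/\varepsilon)\big)$ expected evaluations per agent.
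\end{enumerate}
\end{theorem}

\begin{proof}
We first bound the number of phases and then the cost of each. Let $E=f(\bar x)-f^\star$ at the start of a phase, and let $M$ be the number of phases that start with $E>\varepsilon$. For these phases define
\[
\rho=\log_2(E/\Delta),\qquad V=12\log_2(E/\varepsilon)+|\rho-1|\ge0.
\]
The initial value is $V_1\le13\log_2(E_0/\varepsilon)+1$. Call a phase \emph{bad} if it fails although $\Delta\le E$.

Consider a phase that ends with error $E'>\varepsilon$, and let $a=\log_2(E/E')\ge0$. We update $\Delta$ first and $E$ second. The second update lowers $V$ by at least $11a$. There are four cases.
\begin{itemize}
\item The phase fails and $\rho<0$. Then $\Delta>\varepsilon$, and $\Delta$ is halved because $\Delta/\varepsilon$ is a power of two. Thus $|\rho-1|$ drops by one.
\item The phase succeeds and $\rho\ge2$. Doubling $\Delta$ lowers $|\rho-1|$ by one.
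\item The phase succeeds and $\rho<2$. Then $E'\le E-\Delta/2<7E/8$, so $V$ changes by at most $1-11\log_2(8/7)<-1$.
\item The phase is bad. Then $V$ grows by at most one.
\end{itemize}
Fix an integer $m\ge1$, let $M_m=\min\{M,m\}$, and let $B_m$ be the number of bad phases among the first $M_m$. Since $V\ge0$ at the start of phase $M_m$, the four cases give $M_m\le V_1+1+2B_m$. Summing Theorem~\ref{thm:phase} over these phases and using \eqref{eq:budget} gives $\Ex B_m\le\frac14\Ex M_m+\Lambda$. Combining the two inequalities and letting $m\to\infty$, we obtain
\begin{equation}
\Ex M\le2V_1+2+4\Lambda=O\big(\log(E_0/\varepsilon)+\Lambda\big).
\label{eq:phases}
\end{equation}

The initialization costs $2d+1$ queries and one round. Apart from exploration, an iteration of ZO-ACE costs $O(b)$ queries and $O(1)$ rounds. The blocks have size at most $\lceil d/b\rceil\le2^\ell$, and their tournaments run in parallel. An exploration therefore costs $O(b\ell)$ queries and $O(\ell)$ rounds, and it is run with probability $1/\ell$. Conditionally on its past, a phase thus costs in expectation $O(Tb)=O(d\sqrt\kappa)$ queries and $O(T)=O(\min\{d,\kappa\}\sqrt\kappa)$ rounds. Whether $M\ge m$ is decided before phase $m$, so we may multiply these costs by \eqref{eq:phases}. This proves (i).

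In the coordinate variant, a phase has $O(d\sqrt\kappa)$ iterations of $O(\log(2d))$ queries each, and $\Lambda=8$. This proves (ii).
\end{proof}

\begin{remark}[Optimality]
Corollary~2.4 of \cite{dorn} concerns $1$-smooth, $1/\kappa$-strongly convex functions with minimizer in the unit ball. For $\varepsilon\le1/32$, it states that a randomized method using exact values needs at least $\frac{d}{4096}\min\{d,\sqrt\kappa,\varepsilon^{-1/2}\}$ queries to reach accuracy $\varepsilon$ with probability $2/3$ on every such function. These functions satisfy Assumption~\ref{as:f} with $D=I$, and one agent may hold the whole cost. Take $x_0=0$, $\varepsilon=1/(32\kappa)$ and $\kappa\le d^2$. The lower bound is then $\Omega(d\sqrt\kappa)$, and $E_0/\varepsilon\le16\kappa$. By Markov's inequality, ZO-ACE succeeds with probability $2/3$ within $O(d\sqrt\kappa\log^{5/2}\kappa)$ queries. In this regime, knowing $D$ saves at most a polylogarithmic factor in the worst case.
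\end{remark}

\begin{remark}[Unknown $\kappa$]
If no bound on $\kappa$ is available, run copies with the guesses $2^k$, $k\ge1$. Give copy $k$ a share $1/(k(k+1))$ of the queries, and keep the best point found. Copy $\ell$ has a valid guess, so the evaluation bounds of Theorem~\ref{thm:main} grow by a factor $O(\log^2\kappa)$.
\end{remark}

\begin{remark}[Limitations]
Up to logarithms, ZO-ACE improves on accelerated Jacobi descent by a factor $\sqrt\kappa$ in evaluations and in transmitted scalars, but it can use $\sqrt\kappa$ times more rounds. For $\kappa$ well above $d^2$, localization methods \cite{protasov} use fewer evaluations. The constants in \eqref{eq:param} are very large because they were chosen to keep the proofs short. We report no experiments and make no claim about practical performance.
\end{remark}

\section{Conclusion}

For smooth strongly convex costs and exact evaluations, finite-difference curvature is enough to attain the accelerated query complexity of the best diagonal scaling, up to logarithmic factors. Our method achieves this by measuring curvature at the length of a step, on coordinates that the function values themselves single out. Given common random numbers and exact averaging, its number of rounds is bounded independently of the dimension. We leave open whether that number can be lowered from $\kappa^{3/2}$ to $\kappa$ at the same query cost, and whether exact averaging can be replaced by one mixing step per iteration.

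\appendix

\section{Progress of a phase}\label{app:phase}

We analyze the \emph{ideal} phase, in which the two randomized oracles use exact inner products. Lemma~\ref{lem:coupling} in Appendix~\ref{app:oracles} then transfers the result to finite differences. We use the inequalities $\ell\le\kappa$, $\ell\le2\sqrt\kappa$ and $\Lambda\le8\kappa$, which follow from $\kappa>2^{\ell-1}$. In the next two lemmas, probabilities are conditional on the state at the start of a regular iteration, so that $F$, $\delta$ and $\sigma=\sqrt{\delta/d}$ are fixed.

\begin{lemma}\label{lem:explore}
Let Assumption~\ref{as:f} hold. If $\Ex\sqrt{\phi(\sigma Z)}>11\sqrt\delta$ for a standard Gaussian vector $Z$, then an ideal exploration step performs at least $b/\sqrt{\ell\kappa}$ doublings in expectation.
\end{lemma}

\begin{proof}
Here $\omega=\nabla\phi(X)$, which is nonzero almost surely by strong convexity. Let $\mathcal S$ be the set of all indices satisfying \eqref{eq:stiff}, selected or not, and define
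\[
\chi=(\phi(X)+\delta)^{-1/2},\qquad p_j=\omega_j^2/\|\omega\|^2,\qquad a_j=\sqrt{p_j/d}.
\]
Convexity and $\phi(0)=0$ give $\omega^TX\ge\phi(X)$. Therefore
\begin{equation}
\Ex\sum_{j=1}^d\chi\,\omega_jX_j\ge\Ex\frac{\phi(X)}{\sqrt{\phi(X)+\delta}}\ge\Ex\sqrt{\phi(X)}-\sqrt\delta>10\sqrt\delta.
\label{eq:total}
\end{equation}

\emph{Indices that are not stiff.} Fix $j$, condition on $r=|X_j|$ and on the other entries of $X$, and let $\psi(t)=\phi(X-X_je_j+te_j)$. This determines whether $j\in\mathcal S$, while the sign of $X_j$ remains uniform. If $j\notin\mathcal S$, convexity gives
\begin{align*}
r\big(\psi'(r)-\psi'(-r)\big)&\le\psi(2r)-\psi(r)+\psi(-2r)-\psi(-r)\\
&\le\psi(2r)-2\psi(0)+\psi(-2r)<8r^2.
\end{align*}
Let $\beta=(\psi(r)-\psi(-r))/(2r)$, which lies between $\psi'(-r)$ and $\psi'(r)$. Let $\chi_\pm=(\psi(\pm r)+\delta)^{-1/2}\le\delta^{-1/2}$, and note that $\beta(\chi_+-\chi_-)\le0$. The conditional mean of $\chi\,\omega_jX_j$ equals
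\[
\frac r2\Big[\chi_+\big(\psi'(r)-\beta\big)+\chi_-\big(\beta-\psi'(-r)\big)+\beta(\chi_+-\chi_-)\Big]\le\frac{4r^2}{\sqrt\delta}.
\]
Since $\Ex\|X\|^2=\delta$, the indices outside $\mathcal S$ contribute at most $4\sqrt\delta$ to \eqref{eq:total}.

\emph{Stiff indices.} These must contribute at least $6\sqrt\delta$. Lemma~\ref{lem:basic} gives $\chi\|\omega\|\le\sqrt{2\kappa}$, so $\chi|\omega_jX_j|\le\sqrt{2\kappa\delta}\,a_j|Z_j|$. It follows that
\[
\Ex\sum_{j\in\mathcal S}a_j|Z_j|\ge\frac{6}{\sqrt{2\kappa}}\ge\frac4{\sqrt\kappa}.
\]
Put $h=\sqrt{2\ell}$. Shifting the Gaussian density shows that $\Ex(|Z_1|-h)_+^2\le e^{-h^2/2}\le1/\kappa$. As $\sum_ja_j^2=1/d$, the Cauchy--Schwarz and Jensen inequalities give $\Ex\sum_ja_j(|Z_j|-h)_+\le1/\sqrt\kappa$. Hence
\begin{equation}
\Ex\sum_{j\in\mathcal S}a_j\ge\frac3{h\sqrt\kappa}\ge\frac2{\sqrt{\ell\kappa}}.
\label{eq:mass}
\end{equation}

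\emph{Selection.} Condition on $X$, and consider the increasing function $G(t)=bt/(1+(b-1)t)$. The blocks have size at most $1+(d-1)/b$. Thus the uniform choice selects $j$ with probability at least $G(1/d)$, and any other given index shares the block of $j$ with probability at most $1/b$. By Lemma~\ref{lem:tour} and Jensen's inequality, $j$ wins its tournament with probability at least
\[
\frac{p_j}{p_j+(1-p_j)/b}=G(p_j).
\]
Since $a_j\le\max\{p_j,1/d\}$, the index $j$ is selected with probability at least $G(a_j)\ge ba_j-b(b-1)a_j^2$. By \eqref{eq:mass}, the expected number of doublings is at least
\[
\frac{2b}{\sqrt{\ell\kappa}}-\frac{b(b-1)}d\ge\frac{2b}{\sqrt{\ell\kappa}}-\frac b\kappa\ge\frac b{\sqrt{\ell\kappa}}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:three}
In either setting of Theorem~\ref{thm:phase}, an ideal regular iteration satisfies at least one of the following:
\begin{enumerate}
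\item $\|\gamma\|\le K\sqrt{\delta d/b}$;
\item with probability at least $1/4$, it lowers $f(x)$ by at least $\Delta/T$;
\item its expected number of doublings is at least $d\ell/(\Lambda T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that (i) is false. By the definition of $\delta$, a trial point of value at most $f(y)-\delta$ lowers $f(x)$ by at least $\Delta/T$.

Consider first ZO-ACE. If $\Ex\sqrt{\phi(\sigma Z)}>11\sqrt\delta$, Lemma~\ref{lem:explore} gives at least $b/(\ell^{3/2}\sqrt\kappa)\ge d\ell/(\Lambda T)$ expected doublings, which is (iii). Otherwise we claim that
\begin{equation}
\Ex\sqrt{\phi(-\sigma v)}\le22\sqrt\delta.
\label{eq:flat}
\end{equation}
For $b=1$, this follows from $v=\pm s_1$ by adding the bounds for the two signs. For $b\ge2$, let $\eta$ be an independent standard normal scalar. By Lemma~\ref{lem:dir}, $Z'=v_\perp+\eta\gamma/\|\gamma\|$ is standard Gaussian, and
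\[
\Ex\|v-Z'\|^2\le b+1\le3(b-1)\le3d/\kappa.
\]
The Lipschitz bound on $\sqrt\phi$ then gives $\Ex\sqrt{\phi(-\sigma v)}\le11\sqrt\delta+\sqrt{3\delta/2}$, which proves \eqref{eq:flat}.

By Markov's inequality and Lemma~\ref{lem:dir}, with probability at least $1/4$ we have both $\phi(-\sigma v)\le88^2\delta$ and $\zeta\ge\sqrt b/10$. On this event,
\[
F(-\sigma v)=f(y)-\sigma\|\gamma\|\zeta+\phi(-\sigma v)\le f(y)-\frac{K\delta}{10}+88^2\delta\le f(y)-\delta,
\]
so (ii) holds.

Consider now the coordinate variant. By Lemma~\ref{lem:tour}, with probability at least $1/2$ the winner satisfies $\gamma_j^2\ge\|\gamma\|^2/(2d)\ge9\delta$. On this event, either $w_j$ is doubled or both values $\phi(\pm\sqrt\delta e_j)$ are below $2\delta$. In the second case, one trial point has value at most $f(y)-3\delta+2\delta$. Thus either (ii) holds, or a doubling has probability at least $1/4\ge d\ell/(8T)$.
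\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
Let $E=f(\bar x)-f^\star\ge\Delta$ and $u=\bar x+(\Delta/E)(x^\star-\bar x)$. Convexity and \eqref{eq:class} give
\[
f(u)\le f(\bar x)-\Delta,\qquad\|u-\bar x\|_D^2\le2\kappa\Delta.
\]
Choose the Lyapunov function
\[
\Psi=\tfrac12\|q\|_{W^{-1}}^2+q^T(u-\bar x).
\]
It starts at zero and does not increase when a weight is doubled. Completing the square and using \eqref{eq:inv}, we always have $\Psi\ge-\frac12\|u-\bar x\|_W^2\ge-\kappa\Delta$.

In a regular iteration, $f(x)>f(u)+\Delta/2$ and $f(y)>f(x)-\Delta/(8T)$. In particular,
\begin{equation}
f(y)-f^\star\ge3\Delta/8,
\label{eq:gap}
\end{equation}
so $\gamma\ne0$. Since $z-y=T(y-x)$, convexity yields
\begin{align*}
\nabla f(y)^T(z-u)&\ge f(y)-f(u)+T\big(f(y)-f(x)\big)\\
&\ge\Delta/2+(T+1)\big(f(y)-f(x)\big)\ge T\delta/4.
\end{align*}
The update of $q$ changes $\Psi$ by $-\lambda v^TW^{1/2}(z-u)+\frac12\lambda^2\|v\|^2$, and $W^{1/2}\gamma=\nabla f(y)$. By Lemma~\ref{lem:dir}, the conditional mean change of $\Psi$ in an ideal regular iteration is at most
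\begin{equation}
-\lambda\sqrt{\frac{2b}\pi}\,\frac{T\delta}{4\|\gamma\|}+\frac{\kappa\Delta}N.
\label{eq:drift}
\end{equation}
The first term is always negative. In case (i) of Lemma~\ref{lem:three}, the bounds $\delta\ge\Delta/T$ and $b/d\ge\sqrt\kappa/T$ show that its absolute value is at least
\[
\frac{\lambda bT\sqrt\delta}{6K\sqrt d}\ge\frac{\kappa\Delta}{6K\sqrt{TN}}.
\]

Assign each regular iteration to the first case of Lemma~\ref{lem:three} that it satisfies. This assignment depends only on its past. Let $N_1,N_2,N_3$ be the three counts, and let $N_0$ count the iterations that are not regular, which leave $\Psi$ unchanged. Summing \eqref{eq:drift} and using $\Psi\ge-\kappa\Delta$ gives
\[
\Ex N_1\le12K\sqrt{TN}.
\]
The phase stops once the cost has dropped by $\Delta/2$, so at most $4T$ iterations lower it by $\Delta/(8T)$ or more. Hence $\Ex(N_0+N_2)\le16T$. Finally, $\Ex N_3\le\Lambda T\,\Ex J/(d\ell)$. A failed phase has $N$ iterations, so the ideal phase satisfies
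\[
\Prob(\text{failure})\le\frac{12K\sqrt{TN}+16T}N+\frac{\Lambda}{d\ell}\Ex J\le\frac18+\frac\Lambda{d\ell}\Ex J.
\]

By Lemma~\ref{lem:coupling}, the actual phase differs from the ideal one with probability at most $1/(2d\kappa N)$. In both we have $0\le J\le d\ell$. Passing to the actual phase therefore adds at most $(1+\Lambda)/(2d\kappa N)\le1/8$ to the right-hand side.
\end{proof}

\section{Properties of the oracles}\label{app:oracles}

\subsection{Finite differences}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Adding \eqref{eq:class} for $p=re_j$ and $p=-re_j$ gives \eqref{eq:second}. By \eqref{eq:inv},
\[
\|p\|^2\le\|W^{-1/2}p\|_D^2\le\kappa\|p\|^2,
\]
so $F$ is $1/\kappa$-strongly convex. Writing a vector $h$ as the mean of the vectors $d\,h_je_j$ and using convexity, we get
\[
0\le F(p+h)-F(p)-\nabla F(p)^Th\le d\kappa\|h\|^2/2.
\]
Subtracting the cases $h=\mu s$ and $h=-\mu s$ gives \eqref{eq:fderror}.

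Under the full assumption, $0\le\phi(p+h)\le\phi(p)+\nabla\phi(p)^Th+\frac\kappa2\|h\|^2$. The choice $h=-\nabla\phi(p)/\kappa$ gives $\|\nabla\phi(p)\|^2\le2\kappa\phi(p)$. Substituting this back gives $\phi(p+h)\le(\sqrt{\phi(p)}+\sqrt{\kappa/2}\,\|h\|)^2$.
\end{proof}

\subsection{Random directions and tournaments}

\begin{proof}[Proof of Lemma~\ref{lem:dir}]
The variables $\eta_k=\gamma^Ts_k/\|\gamma\|$ are standard normal and independent of the components of the $s_k$ in $\gamma^\perp$. Given the $\eta_k$, changing the signs of those components preserves their law. This gives the decomposition, with $\zeta=b^{-1/2}\sum_k|\eta_k|$.

The variable $\zeta/\sqrt b$ has mean $\sqrt{2/\pi}$ and second moment at most one. The three moment statements follow, since $\Ex\|v\|^2\le d-1+b$. By Cantelli's inequality, with probability at least $1/2$ it is no smaller than $\sqrt{2/\pi}-\sqrt{1-2/\pi}>1/10$.
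\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tour}]
When a set $S$ is split into $S'$ and $S''$, the squared scores are independent exponential variables with means $2\|\omega_{S'}\|^2$ and $2\|\omega_{S''}\|^2$, a zero mean giving a zero score. The first is the larger with probability $\|\omega_{S'}\|^2/\|\omega_S\|^2$. These ratios telescope along each path of the tree.
\end{proof}

\subsection{From exact inner products to function values}

\begin{lemma}\label{lem:coupling}
In either setting of Theorem~\ref{thm:phase}, let $H=2d\kappa N$. If the ideal and the actual phase start from the same state and use the same random numbers, they produce the same iterates and weights with probability at least $1-1/H$.
\end{lemma}

\begin{proof}
First differences enter the algorithm only through signs and comparisons of scores. It suffices to bound the probability that one of these, along the ideal phase, changes when it is computed from \eqref{eq:diff}. Set
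\[
\tau=\sqrt\Delta\,H^{-4},\qquad\xi=\tau H^{-3},\qquad\text{so that}\quad\mu=\xi H^{-5}.
\]
In each regular iteration we exclude three events.

\emph{A large measurement error.} The iteration measures at most $b+4d\le5d$ inner products. By \eqref{eq:fderror}, each has expected absolute error at most $d^2\kappa\mu/2$. Some error exceeds $\xi$ with probability at most $3d^3\kappa\mu/\xi\le H^{-2}$.

\emph{A small vector.} Strong convexity and \eqref{eq:gap} give $\|\gamma\|^2\ge3\Delta/(4\kappa)\ge\tau^2$. In an exploration step, $\omega_j$ increases with $X_j$ at rate at least $1/\kappa$ when the other entries are fixed. Bounding the density of $X_j$ gives $\Prob(|\omega_j|<\tau)\le\kappa\tau/\sigma$. Since $\sigma^2\ge\Delta/(dT)$, some block has $\|\omega_B\|<\tau$ with probability at most $d\kappa\sqrt{dT}\,H^{-4}\le H^{-2}$.

\emph{A near tie.} With errors at most $\xi$, a sign in \eqref{eq:dir} can change only if $|\gamma^Ts_k|\le\xi$, which has probability at most $\xi/\tau$. A comparison at a set $S$ can change only if the exact scores are within $2\sqrt2\,\xi$ of each other. One of these scores is a Rayleigh variable with scale at least $\|\omega_S\|/\sqrt2$, and so has density at most $\sqrt{2/e}/\|\omega_S\|$. Given that $S$ is reached, a near tie thus has probability at most $5\xi/\|\omega_S\|$. By Lemma~\ref{lem:tour}, in a tournament with $\|\omega_B\|\ge\tau$, the probability of reaching $S$ and having a near tie there is at most $5\xi/\tau$. The splitting trees have fewer than $d$ internal nodes in total. All these near ties together have probability at most $6d\xi/\tau\le H^{-2}$.

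Outside these three events no decision changes. A union bound over the $N$ iterations gives $3N/H^2\le1/H$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{kw} J. Kiefer and J. Wolfowitz, ``Stochastic estimation of the maximum of a regression function,'' \emph{Annals of Mathematical Statistics}, vol. 23, 1952.

\bibitem{ns} Y. Nesterov and V. Spokoiny, ``Random gradient-free minimization of convex functions,'' \emph{Foundations of Computational Mathematics}, vol. 17, 2017.

\bibitem{tang} Y. Tang, J. Zhang, and N. Li, ``Distributed zero-order algorithms for nonconvex multi-agent optimization,'' arXiv:1908.11444, 2019.

\bibitem{jade} A. Maritan and L. Schenato, ``ZO-JADE: Zeroth-order curvature-aware multi-agent convex optimization,'' \emph{IEEE Control Systems Letters}, 2023, arXiv:2303.07450.

\bibitem{dorn} Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov, ``Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems,'' arXiv:2610.00345, 2026.

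\bibitem{jambulapati} A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian, ``Structured semidefinite programming for recovering structured preconditioners,'' arXiv:2310.18265, 2023.

\bibitem{kunstner} F. Kunstner, V. S. Portella, M. Schmidt, and N. Harvey, ``Searching for optimal per-coordinate step-sizes with multidimensional backtracking,'' arXiv:2306.02527, 2023.

\bibitem{gao} W. Gao, Y.-C. Chu, Y. Ye, and M. Udell, ``Gradient methods with online scaling,'' in \emph{Conference on Learning Theory}, 2025.

\bibitem{longtails} A. Tyurin, Q. Pham, V. Khrulkov, and I. Oseledets, ``LongTails: Automated research in optimization,'' arXiv:2611.13872, 2026.

\bibitem{nesterov12} Y. Nesterov, ``Efficiency of coordinate descent methods on huge-scale optimization problems,'' \emph{SIAM Journal on Optimization}, vol. 22, 2012.

\bibitem{leesidford} Y. T. Lee and A. Sidford, ``Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems,'' in \emph{IEEE Symposium on Foundations of Computer Science}, 2013.

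\bibitem{protasov} V. Y. Protasov, ``Algorithms for approximate calculation of the minimum of a convex function from its values,'' \emph{Mathematical Notes}, vol. 59, 1996.

\bibitem{coupling} Z. Allen-Zhu and L. Orecchia, ``Linear coupling: An ultimate unification of gradient and mirror descent,'' in \emph{Innovations in Theoretical Computer Science}, 2017.

\bibitem{dualavg} Y. Nesterov, ``Primal-dual subgradient methods for convex problems,'' \emph{Mathematical Programming}, vol. 120, 2009.

\bibitem{adagrad} J. Duchi, E. Hazan, and Y. Singer, ``Adaptive subgradient methods for online learning and stochastic optimization,'' \emph{Journal of Machine Learning Research}, vol. 12, 2011.

\bibitem{dueling} A. Saha, T. Koren, and Y. Mansour, ``Dueling convex optimization,'' in \emph{International Conference on Machine Learning}, 2021.

\bibitem{lpsampling} M. Monemizadeh and D. P. Woodruff, ``1-pass relative-error $L_p$-sampling with applications,'' in \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2010.

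\bibitem{cbs} M. A. Davenport and E. Arias-Castro, ``Compressive binary search,'' in \emph{IEEE International Symposium on Information Theory}, 2012.

\bibitem{greedy} H. Lu, R. M. Freund, and V. Mirrokni, ``Accelerating greedy coordinate descent methods,'' in \emph{International Conference on Machine Learning}, 2018.

\bibitem{gratton} S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang, ``Direct search based on probabilistic descent,'' \emph{SIAM Journal on Optimization}, vol. 25, 2015.

\bibitem{yue} P. Yue, L. Yang, C. Fang, and Z. Lin, ``Zeroth-order optimization with weak dimension dependency,'' in \emph{Conference on Learning Theory}, 2023.

\end{thebibliography}
\end{document}
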